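# Optimal Continual Learning Can Trade Memory for Revisits Exactly When It Is Not NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A Continual Learning (CL) algorithm is *optimal* if it returns a parameter solving all observed tasks whenever one exists. For some task families, optimal CL is NP-hard and needs perfect memory. For others, it is easy in both respects. This paper shows that the two obstacles have a common cause: the size of the largest minimal conflict among tasks. For any optimality criterion, this number determines the memory of algorithms that may revisit tasks, up to a polynomial. For tasks written in a finite constraint language, we prove that it is polynomial when joint training is tractable and exponential otherwise. Every such language therefore has one of three types. Either small memory suffices in one pass, or it suffices only with revisits, or optimal CL is NP-hard and not even subexponentially many revisits make small memory possible.

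## 1. Introduction

Continual Learning (CL) concerns models that are trained on one task after another. Its central difficulty is *catastrophic forgetting* (McCloskey & Cohen, 1989): fitting a new task can destroy the solution of an old one. Keeping all data and retraining removes the difficulty, but is often too expensive. Practical methods instead carry a summary of the past, such as a regularizer (Kirkpatrick et al., 2017), a replay buffer (Rolnick et al., 2019) or an approximate posterior (Nguyen et al., 2018).

Knoblauch et al. (2020) modelled a task by the set of parameters that solve it. They argued that finding a point in all these sets is generally NP-hard and requires perfect memory. A later audit (Knoblauch & Diethe, 2026) showed that both statements need qualification. After a repair of the definitions, both hold for Boolean clauses and both fail for intervals. The audit attributes hardness to joint training and memory to the structure of the tasks, but does not determine which structures permit small memory.

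It helps to compare this with work that lets the learner see tasks repeatedly. Chen et al. (2022) showed that a few passes give small memory if the output may be a vote over many models. They also built a class for which this fails when the output must be a single model. Kane et al. (2019) showed that the Helly number, together with the VC dimension, governs distributed learning of a single model when a whole constraint can be sent at unit cost. In bits, however, one task can cost exponentially more than the model. None of these works connects memory to NP-hardness. We therefore ask:

> *Which task families force optimal CL to have perfect memory, and are they the NP-hard ones?*

Our answer has three parts.

1. We prove a Helly theorem for every tractable constraint language. Any conflict among tasks on $n$ weights is already present among polynomially many of them. For all other languages, minimal conflicts have exponential size (Theorem 1).
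2. For an arbitrary criterion, we show that small conflicts are necessary and sufficient for optimal CL with few passes and few bits (Theorem 2). The upper bound depends on neither the number of tasks nor their size.
3. We classify all finite constraint languages into three types (Theorem 3). Assuming $\mathrm P\ne\mathrm{NP}$, optimal CL is NP-hard exactly when revisits cannot replace memory, and exactly when small core sets fail to exist (Corollary 1).

The main new ingredients are the upper bounds in Theorems 1 and 2. The running-time statements rely on the dichotomy theorem of Bulatov (2017) and Zhuk (2020). The one-pass boundary is derived from the theory of few subpowers (Idziak et al., 2010; Barto, 2018), which Chen & Valeriote (2019) used to classify a different learning problem.

Sections 2 and 3 set up tasks and algorithms. Section 4 introduces the geometry behind the results, which are stated in Section 5. Section 6 discusses their consequences. The main text contains proof sketches, and the Appendix contains complete proofs.

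## 2. Preliminaries

The parameter space $\Theta$ is finite with $|\Theta|\ge2$, so a parameter takes $b=\lceil\log_2|\Theta|\rceil$ bits. We write $[k]=\{1,\dots,k\}$. Lists may contain repeated entries.

**Definition 1 (Tasks).** Given a class $\mathcal Q$ of tasks and a criterion $\mathcal C:\Theta\times\mathcal Q\to\{0,1\}$, the solution set of a task $\varphi$ is
$$\mathrm{Sat}(\varphi)=\{\theta\in\Theta:\mathcal C(\theta,\varphi)=1\}.$$
A *history* is a list $\varphi_1,\dots,\varphi_T$ of tasks. We put $\mathrm{Sat}_t=\mathrm{Sat}(\varphi_t)$ and $\mathrm{Sat}_{1:T}=\bigcap_{t\le T}\mathrm{Sat}_t$. The history is *feasible* if $\mathrm{Sat}_{1:T}\neq\emptyset$.

To speak about running time, tasks need descriptions.

**Definition 2 (Task language).** Let $A$ be a finite set of at least two weight values, and let $\Theta=A^n$. A *language* $\Gamma$ is a finite set of relations on $A$ that includes equality and all singletons. A *$\Gamma$-task* is a formula
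$$\exists u_1,\dots,u_m:\ R_1(\cdots)\wedge\dots\wedge R_s(\cdots),$$
where each $R_j\in\Gamma$ is applied to some of the weights $\theta_1,\dots,\theta_n$ and private variables $u_1,\dots,u_m$. Its size is $s$. The criterion asks that $\theta$ satisfy the formula.

**Remark 1.** The relations play the role of the gates of a quantized model. Singletons supply the data. Private variables represent hidden activations or task-specific heads.

**Definition 3 (Types).** A *polymorphism* of $\Gamma$ is a map $f:A^k\to A$ that, applied coordinatewise to any $k$ tuples of a relation in $\Gamma$, returns a tuple of that relation.

- It is a *weak near-unanimity* operation if $k\ge2$ and $f(y,x,\dots,x)=f(x,y,x,\dots,x)=\dots=f(x,\dots,x,y)$ for all $x,y$.
- It is an *edge* operation if $k\geq3$ and it returns $x$ whenever its arguments are $y$ on one of the position sets $\{1,2\},\{1,3\},\{4\},\dots,\{k\}$ and $x$ elsewhere.

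A language has **type I** if it has an edge polymorphism. It has **type II** if it has a weak near-unanimity polymorphism but no edge polymorphism. Otherwise it has **type III**.

**Remark 2.** A polymorphism merges $k$ models weight by weight. If all $k$ models solve a $\Gamma$-task, then so does the merged model. Languages of type I also have a weak near-unanimity polymorphism (Maróti & McKenzie, 2008).

## 3. Revisits & Optimality

**Definition 4 (CL with revisits).** A CL algorithm with $P$ *passes* and *memory* $M$ reads the history $P$ times in the same order and is told when a pass ends. Between tasks it keeps a state $(\theta,I)$ of at most $M$ bits, where $I$ is arbitrary additional information. Each update may be any function of the state, the current task and fresh random bits.

**Definition 5 (Optimality).** The algorithm is *optimal* if, on every feasible history, its final parameter lies in $\mathrm{Sat}_{1:T}$. A randomized algorithm must achieve this with probability at least $2/3$.

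**Remark 3.** For deterministic algorithms with $P=1$, this is the correctness requirement of *weak optimality* in Knoblauch & Diethe (2026). Every prefix of a history is itself a history, so such an algorithm never forgets.

**Remark 4.** We speak of *perfect memory* when $M$ must grow linearly in $T$. A lower bound stated in terms of $T$ uses only histories of length at most $T$. We call optimal CL *NP-hard* if finding a point of $\mathrm{Sat}_{1:T}$ for a feasible history is NP-hard.

## 4. A Convenient Geometry

A *conflict* is an infeasible history that becomes feasible when any one task is removed.

**Definition 6 (Helly number).** The *Helly number* $h$ is the least integer $h\ge2$ such that every conflict has at most $h$ tasks.

Always $h\le|\Theta|$, since one task per parameter suffices to rule out all parameters.

Call a subset of $\Theta$ *convex* if it is empty, equal to $\Theta$, or an intersection of solution sets. Let $\mathrm{hull}(X)$ be the smallest convex set containing $X$. Writing convex sets as intersections of solution sets gives the *Helly property*: if every $h$ members of a family of convex sets meet, with repetitions allowed, then all members meet.

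In a finite parameter space, this property implies an analogue of Tverberg's theorem.

**Lemma 1.** *Any list of at least $4k^2h^2b^2$ parameters has $k$ disjoint sublists whose hulls share a point.*

*Proof.* Choose a prime $q$ with $khb<q\le2khb$.

Every list $Y$ of $q$ parameters has a *center*: a point in the hull of each sublist that omits fewer than $q/h$ entries of $Y$. Indeed, any $h$ such sublists share an entry, so the Helly property applies.

Index $q^2$ entries of the given list by $\mathbb F_q^2$. The graph of a polynomial of degree at most $b$ selects a sublist of length $q$. Two different graphs share at most $b$ entries. There are $q^{b+1}>k|\Theta|$ such polynomials, so some $k$ of these sublists have a common center.

Remove from each of the $k$ sublists all entries that it shares with the others. Each loses at most $(k-1)b<q/h$ entries, so its hull still contains the center. ∎

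**Remark 5.** The set system in this proof is the design of Nisan & Wigderson (1994). Tverberg bounds that do not involve $b$ are known under separation axioms (Cho et al., 2026), which task families need not satisfy.

## 5. Main Results

We show that

1. the Helly number separates tractable languages from NP-hard ones, and
2. the Helly number governs the memory of optimal CL with revisits.

We begin with the lower bound on memory. It adapts a reduction of Kane et al. (2019).

**Lemma 2.** *If some conflict has $m$ tasks, then every optimal algorithm has $PM=\Omega(m)$, already on histories of length at most $2m$.*

*Proof sketch.* Two parties each present a subset of the conflict. The resulting history is feasible exactly when both omit a common task. Running the algorithm and checking its output therefore decides set disjointness. ∎

### 5.1 Computational Complexity

From here on, constants and exponents in statements about a language may depend on that language.

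**Theorem 1.** *Let $\Gamma$ be a language.*

- *If $\Gamma$ has type I or II, then $h\le\mathrm{poly}(n)$.*
- *If $\Gamma$ has type III, then optimal CL is NP-hard, and for each $1\le m\le n$ there is a conflict of $2^m$ tasks of size $O(m)$.*

*Proof sketch.* Suppose $\Gamma$ has type I or II. We attach to each list of parameters a *signature*, which can change only polynomially often as the list shrinks. A long list therefore has many short disjoint sublists with the same signature.

All sublists with one signature can be merged into points of a common box, in which every weight that is not yet fixed has fewer possible values. After at most $|A|-1$ repetitions, two disjoint sublists have been merged into the same point.

Now take a large conflict, and list for each task a parameter that fails only that task. The doubly obtained point solves all tasks, which is impossible.

Languages of type III can express Boolean clauses, and this gives the second claim. ∎

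**Example 1.** Let $A=\{0,\dots,q-1\}$.

- Linear equations modulo $q$ have type I, by the edge operation $x_2-x_1+x_3$. Interval constraints together with constraints $\theta_i-\theta_j\le c$ also have type I, by $\mathrm{median}(x_2,x_3,x_4)$.
- The tropical inequalities $\theta_i\ge\min(\theta_j+c,\theta_k+c')$ have type II. They are preserved by $\min$. They also define $\{0,1\}^m\setminus\{(1,\dots,1)\}$ for every $m$, and no edge operation preserves all these relations. For $q=2$ they generate the Horn clauses.
- For $q=2$, the gates $\theta_i=\min(\theta_j,\theta_k)$ and $\theta_i=\max(\theta_j,\theta_k)$ together have type III. Their only polymorphisms are projections.

### 5.2 Memory Requirements

A small Helly number says that few tasks suffice to explain a conflict. This does not yet bound memory, since one solution set may take $|\Theta|$ bits to describe. The next lemma replaces the tasks by a short certificate.

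**Lemma 3.** *There is a family $\mathcal G$ of maps $\Theta\to[h]$ with $\log|\mathcal G|=O(h^6b^4)$ and the following property. If convex sets $C_1,\dots,C_h$ have empty intersection, then some $g\in\mathcal G$ satisfies $\theta\notin C_{g(\theta)}$ for all $\theta\in\Theta$.*

**Theorem 2.** *For any finite $\Theta$, any task class and any criterion, every optimal CL algorithm has $PM=\Omega(h)$. Conversely, there is a deterministic optimal algorithm with*
$$P=hb+1\qquad\text{and}\qquad M=O(h^7b^5).$$
*It works for histories of any length and uses each task only through its solution set.*

*Proof sketch.* The algorithm keeps a short description of a set $U\supseteq\mathrm{Sat}_{1:T}$. In each pass, it looks for a task that lets it discard a $1/h$ fraction of $U$ by means of a map in $\mathcal G$. By Lemma 3 and the Helly property, all convex sets that allow no such step have a common point. If a pass finds no step, that point solves every task. ∎

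**Remark 6.** Two-party disjointness for abstract convex sets goes back to Lovász & Saks (1993). Shrinking a candidate set by briefly described supersets follows the protocol of Braverman et al. (2021) for halfspaces. Theorem 2 makes no claim about running time.

**Example 2.** Take linear models with $d\ge2$ weights and the criterion $|y-\theta^\top x|\le\varepsilon$ on all data points, where $\varepsilon>0$ (Knoblauch et al., 2020).

Suppose the data have bounded precision and the weights are real numbers in a box. Every feasible history then has a vertex solution with polynomially many bits. Taking $\Theta$ to be the set of all such vertices gives $h\le d+1$ by Helly's theorem.

If instead $\Theta=\{0,1\}^d$, one data point can exclude any single parameter, so $h=2^d$. Binarizing the weights thus turns a polynomial cost into an exponential one.

Combining both theorems with an analysis of one-pass algorithms gives the classification.

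**Theorem 3.** *Let $\Gamma$ be a language.*

- **Type I.** *There is an optimal one-pass algorithm with $M=\mathrm{poly}(n)$. There is also one that runs in polynomial time and stores $\mathrm{poly}(n)$ tasks.*
- **Type II.** *Every optimal one-pass algorithm has $M=\Omega(\min\{T,2^{cn}\})$ for some constant $c>0$. However, $P,M=\mathrm{poly}(n)$ is achievable. There is also a randomized polynomial-time optimal algorithm whose numbers of passes, stored tasks and further stored bits are all $\mathrm{poly}(n,\log T)$.*
- **Type III.** *Optimal CL is NP-hard, and every optimal algorithm has $PM=\Omega(\min\{T,2^n\})$.*

*The memory lower bounds are unconditional. They hold for randomized algorithms and use tasks of size $O(n)$.*

To state the resulting equivalence, order $A^n$ lexicographically and let joint training return the first solution. A *core set* of a feasible history is a sub-history on which joint training returns the same parameter.

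**Corollary 1.** *Assume $\mathrm P\neq\mathrm{NP}$. For every language, the following are equivalent.*

1. *Optimal CL is not NP-hard.*
2. *All conflicts have size $\mathrm{poly}(n)$.*
3. *Every feasible history has a core set of size $\mathrm{poly}(n)$.*
4. *Optimal CL is possible with $\mathrm{poly}(n)$ passes and $\mathrm{poly}(n)$ bits.*

**Remark 7.** It matters that a task may combine many gates through private variables. If each task is a single 3-clause on the weights, then optimal CL is NP-hard, yet $O(n^3)$ bits record which tasks have occurred.

## 6. Implications for CL Design

### 6.1 What Revisits Buy

Revisits make the difference between polynomial and exponential memory precisely for type II. For type I they are unnecessary. For type III, $P$ passes reduce the linear lower bound by at most a factor of $P$.

Many passes can be unavoidable within type II. For Horn clauses, polynomial memory requires $\Omega(n/\log n)$ passes (Proposition 6). We leave open which languages need only a constant number.

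### 6.2 Memorization versus Merging

Theorem 3 supports replay in a precise sense. Whenever any method achieves polynomial memory, in one pass or in polynomially many, so does an efficient method based on a buffer of raw tasks, provided the tasks have polynomial size. No regularizer moves a language across either boundary.

The boundaries themselves are set by the available merging rules. Task arithmetic (Ilharco et al., 2023), taken modulo $q$, and the coordinatewise median each guarantee one-pass learning when they preserve the tasks. The coordinatewise minimum guarantees learning only with revisits.

These are worst-case statements for exact criteria. The exponent in Theorem 1 depends on the language and can be large.

## 7. Conclusion

We have identified the Helly number as the quantity that governs the memory of optimal CL with revisits. For finite constraint languages, it is polynomial in the tractable cases and exponential in the NP-hard ones. In this setting, NP-hardness and a need for perfect memory that survives revisits are the same condition, provided $\mathrm P\ne\mathrm{NP}$. With a single pass, perfect memory is needed more often: for every language without an edge polymorphism.

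---

## A. Proofs: Tractable Languages Have Small Conflicts

### A.1 Background

Let $\mathbf A$ be the algebra on $A$ whose operations are the polymorphisms of $\Gamma$. It is *idempotent*, meaning $f(x,\dots,x)=x$, because $\Gamma$ contains all singletons.

All algebras below lie in the variety generated by $\mathbf A$, so they arise from $\mathbf A$ by products, subalgebras and quotients. Subalgebras are nonempty, and $\langle X\rangle$ denotes the subalgebra generated by $X$. A subalgebra of a product is *subdirect* if it projects onto every factor. An algebra is *simple* if its only congruences are equality and the full relation. We count one-element algebras as simple.

A subalgebra $B$ of $D$ *absorbs* $D$ via an operation $f$ if $f$ returns an element of $B$ whenever all arguments lie in $D$ and at most one lies outside $B$. We call $D$ *absorption-free* if no proper subalgebra absorbs it. Absorption is preserved by images and preimages under surjective homomorphisms. In particular, quotients of absorption-free algebras are absorption-free.

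We use three published results.

- **(F1)** A nonempty relation on $A$ is definable by a formula as in Definition 2 if and only if it is a subalgebra of a power of $\mathbf A$ (Geiger, 1968).
- **(F2)** If $\Gamma$ has type III, then some subalgebra of $\mathbf A$ maps homomorphically onto a two-element algebra whose operations are all projections (Bulatov & Jeavons, 2001; Maróti & McKenzie, 2008).
- **(F3)** Suppose $\Gamma$ has type I or II. Let $D,D'$ be finite and absorption-free, and let $R\subseteq D\times D'$ be a subdirect subalgebra that is connected as a bipartite graph. Then $R=D\times D'$ (Barto & Kozik, 2012, Theorem 2.3).

In Sections A.2 and A.3, $\Gamma$ has type I or II.

### A.2 Signatures

The first proposition is a standard use of (F3).

**Proposition 1.** *Let $S_1,\dots,S_n$ be finite, simple and absorption-free. Every subdirect subalgebra $Z$ of $\prod_iS_i$ is absorption-free. A strictly increasing chain of such subalgebras has at most $n+1$ members.*

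*Proof.* We first check that a product $D\times D'$ of absorption-free algebras is absorption-free. An absorbing subalgebra projects onto $D$. By idempotence, each of its fibres is a subalgebra that absorbs $D'$, and so equals $D'$.

Let $Z_j$ be the projection of $Z$ to the first $j$ coordinates, with $Z_0$ a one-element algebra. Assume inductively that $Z_{j-1}$ is absorption-free. View $Z_j\subseteq Z_{j-1}\times S_j$ as a bipartite graph. Lying in the same component is a congruence on $S_j$, so there are two cases.

- The congruence is equality. Then coordinate $j$ is a function of the earlier ones, and $Z_j\cong Z_{j-1}$.
- The congruence is not equality. Then the graph is connected, and (F3) gives $Z_j=Z_{j-1}\times S_j$. In this case call $j$ *free*.

In both cases $Z_j$ is absorption-free. Moreover, $|Z|=\prod_{j\text{ free}}|S_j|$.

If $Z\subsetneq Z'$, a coordinate that is not a function of the earlier ones in $Z$ is not one in $Z'$ either. Since $|Z|<|Z'|$, the set of free coordinates grows strictly. This can happen at most $n$ times. ∎

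We now fix two pieces of data.

First, choose one operation $f$ of arity $\ell\ge2$ such that every subalgebra of $\mathbf A$ that is not absorption-free has a proper subalgebra absorbing it via $f$. This is possible because $\mathbf A$ has finitely many subalgebras, and the composition $f_1(f_2(\cdots),\dots,f_2(\cdots))$ on disjoint variables witnesses every absorption witnessed by $f_1$ or $f_2$.

Second, for each subalgebra $D$ of $\mathbf A$, choose a surjective homomorphism $\pi_D:D\to S_D$. If $D$ is absorption-free and $|D|>1$, let $S_D$ be a simple quotient with at least two elements. Otherwise let $S_D$ have one element.

For a nonempty list $X$ of points of $A^n$, define the following.

- $\mathrm{Pat}(X)$ is the set of *patterns* $(K,x|_K)$ with $x\in X$, $K\subseteq[n]$ and $|K|<\ell$.
- $D_i$ is the projection of $\langle X\rangle$ to coordinate $i$. It is determined by $\mathrm{Pat}(X)$.
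- $Z(X)=\pi(\langle X\rangle)$, where $\pi=(\pi_{D_1},\dots,\pi_{D_n})$. It is subdirect in $\prod_iS_{D_i}$.

The *signature* of $X$ is the pair $(\mathrm{Pat}(X),Z(X))$. The number of possible patterns is at most $\Lambda=(n|A|+1)^{\ell-1}$. Put $L=\Lambda(n+1)$.

**Proposition 2.** *A decreasing chain of nonempty lists has at most $L$ different signatures. Every nonempty list has a sublist of length at most $L$ with the same signature.*

*Proof.* Along the chain, $\mathrm{Pat}$ takes at most $\Lambda$ values. While it is constant, so is $\pi$, and $Z$ takes at most $n+1$ values by Proposition 1.

For the second claim, form $Y$ by choosing one entry of $X$ for each pattern. If $Z(Y)\ne Z(X)$, then some $x\in X$ has $\pi(x)\notin Z(Y)$, because $\pi(X)$ generates $Z(X)$. Add this $x$ to $Y$. By Proposition 1, this happens at most $n$ times. Finally, $\Lambda+n\le L$. ∎

### A.3 Merging into a Common Point

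**Proposition 3.** *For each signature there are subalgebras $D_i'\subseteq D_i$, proper whenever $|D_i|>1$, such that $\langle Y\rangle$ meets $\prod_iD_i'$ for every list $Y$ with that signature.*

*Proof.* Fix one list $Y_0$ with the given signature. Put $R=\langle Y_0\rangle$ and $Z=Z(Y_0)$.

*Step 1: an absorbing box.* Let $R_0$ be minimal among the subalgebras of $R$ that absorb $R$ via $f$. Such subalgebras exist, since $R$ is one. The projection $B_i$ of $R_0$ to coordinate $i$ absorbs $D_i$ via $f$.

Suppose $D_i$ is not absorption-free, and let $B\subsetneq D_i$ absorb it via $f$. If $B_i=D_i$, then $\{x\in R_0:x_i\in B\}$ is a nonempty proper subset of $R_0$. It is a subalgebra that absorbs $R$ via $f$, contradicting minimality. Hence $B_i\ne D_i$.

*Step 2: every list with this signature reaches the box.* Let $Y$ be such a list. We show by induction on $|K|$ that for each $K\subseteq[n]$, some $x\in\langle Y\rangle$ has $x_i\in B_i$ for all $i\in K$. This is the interpolation argument of Baker & Pixley (1975).

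If $|K|<\ell$, the projections of $\langle Y\rangle$ and $R$ to $K$ are generated by the same patterns. They are therefore equal, and any point of $R_0$ supplies the required values.

If $|K|\ge\ell$, choose distinct $i_1,\dots,i_\ell\in K$. Let $x^j\in\langle Y\rangle$ be a witness for $K\setminus\{i_j\}$. In each coordinate $i\in K$, at most one of these points lies outside $B_i$. Thus $f(x^1,\dots,x^\ell)$ is a witness for $K$.

*Step 3: the absorption-free coordinates.* By Step 2, the set $R'=\langle Y\rangle\cap\prod_iB_i$ is nonempty. It absorbs $\langle Y\rangle$ via $f$, so $\pi(R')$ absorbs $Z$. Proposition 1 gives $\pi(R')=Z$.

Fix $z\in Z$ independently of $Y$, and put
$$D_i'=B_i\cap\pi_{D_i}^{-1}(z_i).$$
Then $\langle Y\rangle$ meets $\prod_iD_i'$, and each $D_i'$ is a subalgebra by idempotence. If $D_i$ is not absorption-free, then $D_i'\ne D_i$ by Step 1. If $D_i$ is absorption-free and $|D_i|>1$, then $D_i'\ne D_i$ because $|S_{D_i}|\ge2$. ∎

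**Proposition 4.** *Let $X$ be a list of $2L^{2(s-1)}$ points in a product of subalgebras of $\mathbf A$, each with at most $s$ elements. Then $X$ has two disjoint nonempty sublists $X',X''$ with $\langle X'\rangle\cap\langle X''\rangle\ne\emptyset$.*

*Proof.* We use induction on $s$. If $s=1$, the two points coincide.

Let $s\ge2$ and $m=2L^{2(s-2)}$, so that $|X|=mL^2$. Put $X_1=X$. For $j=1,\dots,mL$, choose a sublist $Y_j$ of $X_j$ with the same signature and length at most $L$, and put $X_{j+1}=X_j\setminus Y_j$. The lists $X_1,\dots,X_{mL}$ are nonempty. By Proposition 2, some $m$ of the disjoint lists $Y_j$ share a signature.

By Proposition 3, each of these $m$ lists generates a point in one common product of subalgebras with at most $s-1$ elements each. Apply the induction hypothesis to these $m$ points. Then replace each point in the two resulting sublists by the list $Y_j$ that generated it. ∎

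### A.4 Proof of Theorem 1

*Types I and II.* Suppose a conflict has $m\ge2L^{2(|A|-1)}$ tasks. For each $t\in[m]$, choose $\theta^t$ solving all of them except task $t$. By Proposition 4, there are disjoint nonempty sets $J',J''\subseteq[m]$ and a point
$$\theta\in\langle\theta^j:j\in J'\rangle\cap\langle\theta^j:j\in J''\rangle.$$
Each index $t$ lies outside $J'$ or outside $J''$. The corresponding generators all belong to $\mathrm{Sat}_t$, which is a subalgebra by (F1). Hence $\theta\in\mathrm{Sat}_t$ for all $t$, a contradiction. It follows that
$$h\le2L^{2(|A|-1)}=O\big(n^{2\ell(|A|-1)}\big).$$

*Type III.* Let $\rho:D\to\{0,1\}$ be the homomorphism from (F2). The preimage under $\rho$ of any nonempty Boolean relation is a subalgebra, so it is definable by (F1). In particular, each clause on at most three of the bits $\rho(\theta_i)$ is a task of constant size. Presenting the clauses of a 3-SAT instance and checking the output decides satisfiability. This proves NP-hardness.

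A clause of length $m$ is a chain of $O(m)$ such clauses on private variables. Thus for each $w\in\{0,1\}^m$, a task of size $O(m)$ states that $\theta_1,\dots,\theta_m\in D$ and $(\rho(\theta_1),\dots,\rho(\theta_m))\ne w$. These $2^m$ tasks form a conflict. ∎

## B. Proofs: Small Conflicts Mean Small Memory

### B.1 Proof of Lemma 2

Alice holds $J\subseteq[m]$ and Bob holds $J'\subseteq[m]$. Deciding whether these sets intersect, with error at most $1/3$, takes $\Omega(m)$ bits of communication (Kalyanasundaram & Schnitger, 1992).

Alice presents the tasks of the conflict whose indices lie outside $J$. Bob then presents those whose indices lie outside $J'$. This history is feasible exactly when $J\cap J'\ne\emptyset$.

They simulate the algorithm by exchanging its state $2P$ times. Each then checks the final parameter against their own tasks, and they report an intersection if both checks succeed. They are always right on disjoint inputs, and right with probability at least $2/3$ otherwise. Hence $2PM+2=\Omega(m)$. ∎

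### B.2 Proof of Lemma 3

The potential used here adapts the counting of shattered sets by Alon et al. (2021).

Let $E=(E_1,\dots,E_h)$ be a tuple of subsets of $\Theta$. Call a multiset $X$ of parameters *independent over $E$* if every division of $X$ into possibly empty parts $X_1,\dots,X_h$ satisfies
$$\bigcap_{i=1}^h\mathrm{hull}(E_i\cup X_i)=\emptyset.$$
Let $w(E)$ be the number of such multisets. Enlarging $E$ creates no new ones. By Lemma 1, each has fewer than $\tau=4h^4b^2$ elements, so $w(E)\le(|\Theta|+1)^\tau$.

Write $E+(\theta,i)$ for the tuple obtained by adding $\theta$ to $E_i$. We claim that for every $\theta$ there is an $i$ with
$$w\big(E+(\theta,i)\big)\le(1-h^{-2})\,w(E).\tag{1}$$

Group together the independent multisets that differ only in their number of copies of $\theta$. An independent multiset has fewer than $h$ copies, since otherwise one copy could go to every part. Hence there are at least $w(E)/h$ groups.

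Let $X$ be the largest member of a group. Adding one more copy of $\theta$ destroys independence. In a division witnessing this, the new copy lies in some part $i$. Then $X$ is not independent over $E+(\theta,i)$. Some index $i$ arises in this way for at least $w(E)/h^2$ groups, which proves (1).

Define $g_E(\theta)$ as the least $i$ satisfying (1). This map depends only on $E$.

Now let $C_1,\dots,C_h$ be convex with empty intersection. Start with all $E_i$ empty. As long as some $\theta$ lies in $C_{g_E(\theta)}$, replace $E$ by $E+(\theta,g_E(\theta))$.

Throughout, $E_i\subseteq C_i$. The empty multiset therefore stays independent, and $w(E)\ge1$. By (1), the process stops after at most
$$h^2\tau\ln(|\Theta|+1)=O(h^6b^3)$$
steps. At that point, $\theta\notin C_{g_E(\theta)}$ for all $\theta$.

Let $\mathcal G$ consist of the maps $g_E$ for all $E$ with at most this many entries. Since $h\le|\Theta|$, each entry $(\theta,i)$ takes $O(b)$ bits. Thus $\log|\mathcal G|=O(h^6b^4)$. ∎

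### B.3 Proof of Theorem 2

The lower bound is trivial for $h=2$. For $h>2$, some conflict has exactly $h$ tasks, and Lemma 2 applies.

For the upper bound, a *cut* is a set $H=\{\theta:g(\theta)\ne i\}$ with $g\in\mathcal G$ and $i\in[h]$. Given a nonempty $U\subseteq\Theta$, call a convex set $C$ *small* if some cut $H\supseteq C$ satisfies
$$|H\cap U|\le(1-1/h)|U|.$$
Call $C$ *large* otherwise.

Suppose convex sets $C_1,\dots,C_h$ have empty intersection, and take $g$ from Lemma 3. Some value $i$ is attained by $g$ on at least $|U|/h$ points of $U$. Since $C_i\subseteq\{\theta:g(\theta)\ne i\}$, the set $C_i$ is small. So any $h$ large sets meet. By the Helly property, all large convex sets have a common point $c(U)$, which we fix as a function of $U$.

The algorithm stores a list of cuts whose intersection is $U$. Initially $U=\Theta$. During a pass, it records a witnessing cut for the first task whose solution set is small. At the end of the pass, it appends this cut to its list. If no task was small, it outputs $c(U)$, which then lies in every $\mathrm{Sat}_t$.

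Each stored cut contains some $\mathrm{Sat}_t$, so $U\supseteq\mathrm{Sat}_{1:T}$. On a feasible history, $U$ thus stays nonempty, and at most $h\ln|\Theta|\le hb$ cuts are made. The algorithm may therefore stop after $hb+1$ passes. Each cut takes $O(h^6b^4)$ bits, which gives $M=O(h^7b^5)$. ∎

## C. Proofs: The Three Types

We need three further published results.

- **(F4)** For types I and II, satisfiability of a conjunction of $\Gamma$-constraints is decidable in polynomial time (Bulatov, 2017; Zhuk, 2020). By fixing weights one at a time, joint training takes polynomial time as well.
- **(F5)** For type I, $\mathbf A^n$ has at most $2^{\mathrm{poly}(n)}$ subalgebras (Berman et al., 2010). A generating set for the solutions of a conjunction of $\Gamma$-constraints is computable in polynomial time (Idziak et al., 2010).
- **(F6)** A variety is congruence modular if all its algebras have the following *shifting property* (Gumm, 1983). For congruences with $\alpha\cap\beta\subseteq\gamma$,
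$$a\,\beta\,a',\quad c\,\beta\,c',\quad a\,\alpha\,c,\quad a'\,\alpha\,c',\quad a\,\gamma\,a'\quad\Longrightarrow\quad c\,\gamma\,c'.$$
If the polymorphism algebra of a finite language generates a congruence modular variety, then the language has an edge polymorphism (Barto, 2018).

### C.1 One Pass Suffices for Type I

By (F1) and (F5), the set $\mathrm{Sat}_{1:t}$ can be stored in $\mathrm{poly}(n)$ bits. This gives the first algorithm.

The second algorithm keeps a buffer with solution set $\mathrm{Sat}_{1:t}$. It inserts each new task. It then deletes, one at a time, tasks implied by the rest of the buffer. Finally, it trains jointly on the buffer.

To test an implication, compute generators for the solutions of the other tasks by (F5). Project them to the weights, and check each against the task by (F4). This suffices because solution sets are closed under polymorphisms.

After the deletions, each buffered task is failed by a parameter that solves all the others. Different subsets of the buffer therefore have different solution sets. By (F5), the buffer has at most $\mathrm{poly}(n)$ tasks. ∎

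### C.2 One Pass Fails for All Other Types

The relation built here is a form of the obstruction to modularity used by Opršal (2018) and Chen & Valeriote (2019).

Let $F$ be the set of binary polymorphisms, viewed as a subalgebra of $\mathbf A^{A\times A}$. Let $\mathsf x,\mathsf y\in F$ be the two projections. Let $W\subseteq F^3$ be generated by
$$(\mathsf x,\mathsf x,\mathsf x),\ (\mathsf x,\mathsf y,\mathsf y),\ (\mathsf y,\mathsf x,\mathsf x),\ (\mathsf y,\mathsf y,\mathsf y),\ (\mathsf y,\mathsf x,\mathsf y),\ (\mathsf y,\mathsf y,\mathsf x).$$
Join $u,v\in F$ by an undirected edge if $(\mathsf x,u,v)\in W$.

**Proposition 5.** *If $\Gamma$ does not have type I, then $\mathsf x$ and $\mathsf y$ lie in different components of this graph.*

*Proof.* If $(\mathsf x,u,v)\in W$, then some 6-ary operation $e$ satisfies the identities
$$e(x,x,y,y,y,y)=x,\qquad e(x,y,x,y,x,y)=u(x,y),\qquad e(x,y,x,y,y,x)=v(x,y).$$
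Take any algebra in the variety, with congruences and elements as in the premise of the shifting property. Put
$$p=e(c,c',a,a',a,a'),\qquad p'=e(c,c',a,a',a',a).$$
Then $p\,\gamma\,p'$.

Modulo $\beta$, we have $p\equiv e(c,c,a,a,a,a)=c=u(c,c)\equiv u(c,c')$. Modulo $\alpha$, we have $p\equiv e(c,c',c,c',c,c')=u(c,c')$. Since $\alpha\cap\beta\subseteq\gamma$, it follows that $p\,\gamma\,u(c,c')$. In the same way, $p'\,\gamma\,v(c,c')$. Therefore $u(c,c')\,\gamma\,v(c,c')$.

A path from $\mathsf x$ to $\mathsf y$ would thus give $c\,\gamma\,c'$. By (F6), $\Gamma$ would have type I. ∎

We now prove the one-pass lower bound. Suppose $(2m+1)|A|^2\le n$. Reserve blocks of $|A|^2$ weights, named $o$ and $s_{i,0},s_{i,1}$ for $i\in[m]$. For $w\in\{0,1\}^m$ and $z\in\{\mathsf x,\mathsf y\}$, consider
$$\varphi_{w,z}:\qquad\exists u_0,\dots,u_m:\quad u_0=z,\quad u_m=o,\quad(s_{i,w_i},u_{i-1},u_i)\in W\ \text{ for all }i\in[m].$$
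By (F1), this is a $\Gamma$-task of size $O(m)$.

Alice holds a value $z_w\in\{\mathsf x,\mathsf y\}$ for every $w$, and presents the $2^m$ tasks $\varphi_{w,z_w}$. Bob holds an index $w^*$. He presents one task, which sets $s_{i,w^*_i}=\mathsf x$ and $s_{i,1-w^*_i}=\mathsf y$ for all $i$.

This history is feasible with $o=z_{w^*}$. For $w=w^*$, take all $u_i$ equal to $o$. For $w\ne w^*$, some $i$ has $s_{i,w_i}=\mathsf y$. Take $u_j=z_w$ for $j<i$ and $u_j=o$ for $j\ge i$. All triples used are generators of $W$.

Conversely, in any solution, the task $\varphi_{w^*,z_{w^*}}$ gives a path from $z_{w^*}$ to $o$. By Proposition 5, the block $o$ determines $z_{w^*}$.

Bob can therefore recover any chosen one of Alice's $2^m$ bits from the algorithm's state, with probability at least $2/3$. This requires $M=\Omega(2^m)$ (Kremer et al., 1999). Choosing the largest admissible $m$ with $2^m+1\le T$ proves the bound. ∎

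### C.3 Core Sets and Efficient Replay

Let $\Gamma$ have type I or II, and let $\theta^*$ be the first solution of a feasible history. The parameters preceding $\theta^*$ are covered by at most $n|A|$ sets of the form
$$\{\theta:\theta_j=\theta_j^*\text{ for }j<i,\ \theta_i=a\},\qquad a<\theta_i^*.$$
Each is convex and misses $\mathrm{Sat}_{1:T}$. By the Helly property, at most $h$ tasks of the history already exclude it. Together, these tasks form a core set of size at most $\kappa$, where $\kappa=\mathrm{poly}(n)$ is the upper bound on $n|A|h$ from Theorem 1.

To find $\theta^*$, we use the reweighting method of Clarkson (1995), in the streaming form of Assadi et al. (2019). A first pass counts the tasks. The algorithm then makes $J=\lceil2\kappa\log_2(2T)\rceil$ passes, each of which produces one candidate.

In each pass, a task has weight $2^v$, where $v$ is the number of earlier candidates that fail it. Weighted reservoir sampling draws
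$$k=\big\lceil4\kappa\ln(3J|A|^n)\big\rceil$$
independent tasks in proportion to weight. The new candidate is the first solution of this sample, computed by (F4). The output is the lexicographically largest candidate.

A parameter that fails more than a $1/(4\kappa)$ fraction of the weight survives the sample with probability at most $1/(3J|A|^n)$. Take a union bound over parameters and passes. With probability at least $2/3$, every pass multiplies the total weight by at most $1+1/(4\kappa)$. The final total is then at most $T\,2^{J/(2\kappa)}$.

If every candidate failed some task of the core set, one such task would end with weight at least $2^{J/\kappa}$. This would give $2^{J/(2\kappa)}\le T$, contrary to the choice of $J$. So some candidate solves the core set and is therefore at least $\theta^*$. Every candidate is at most $\theta^*$, because $\theta^*$ solves every sample. The output is thus $\theta^*$.

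The algorithm stores $k$ tasks, $J$ candidates and counters of $O(J+\log T)$ bits. It runs in polynomial time. ∎

### C.4 Proofs of Theorem 3 and Corollary 1

Type I is treated in Section C.1. For type II, the lower bound is in Section C.2, the bound $P,M=\mathrm{poly}(n)$ follows from Theorems 1 and 2, and the efficient algorithm is in Section C.3. Type III follows from Theorem 1 and Lemma 2. This proves Theorem 3.

For Corollary 1, types I and II satisfy all four statements, by (F4), Theorems 1 and 2, and Section C.3. Type III violates statements 1, 2 and 4 by Theorems 1 and 2.

It remains to show that type III violates statement 3. Take a conflict of $2^n$ tasks, and let $\theta^t$ be the first solution after removing task $t$. These points are distinct. Remove the task whose point is largest. Removing any further task $j$ admits the smaller point $\theta^j$. So the remaining $2^n-1$ tasks have no proper core set. ∎

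### C.5 Many Passes Can Be Necessary

**Proposition 6.** *For Horn clauses, an optimal algorithm with $M=\mathrm{poly}(n)$ needs $P=\Omega(n/\log n)$.*

*Proof.* As in Chen et al. (2022), we reduce from pointer chasing. Two parties hold maps $f_0,f_1:[N]\to[N]$. Put $v_0=1$ and $v_j=f_{j\bmod2}(v_{j-1})$. Computing $v_k$ with at most $k-2$ messages and error at most $1/3$ takes $\Omega(N/k)-O(k\log N)$ bits (Yehudayoff, 2020).

Let $N$ be a power of two. Encode each $v\in[N]$ by a distinct string of $\log_2N$ bits followed by its complement. Use blocks $0,\dots,k$ of $2\log_2N$ weights each. Say that a block *covers* $v$ if it equals $1$ wherever the code of $v$ does. The following conditions are conjunctions of Horn clauses:

- block $0$ covers $v_0$;
- for each $j$ and $v$, if block $j-1$ covers $v$, then block $j$ covers $f_{j\bmod2}(v)$;
- no two complementary positions of block $k$ both equal $1$.

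The codes of $v_0,\dots,v_k$ form a solution. In every solution, block $k$ is the code of $v_k$. Each party can present the conditions involving its own map. With $k=2P+2$, we obtain
$$2PM\ge\Omega(N/k)-O(k\log N).$$
If $M\le n^c$ and $P\le n$, this fails for $N=\Theta(n^{c+3})$ and large $n$. The construction therefore cannot fit into $n$ weights. Hence $2(k+1)\log_2N>n$, which gives the claim. ∎
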